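# Functors of finite degree in the asymptotic category: how far Bott's theorem extends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functors of finite degree $n\ge2$, with metrics that respect Lipschitz maps, on cones over closed connected Riemannian manifolds of positive dimension. We determine which functors can give a space quasi-isometric to the cone over a spherical space form. The only Euclidean space that arises is $\mathbb R^4$. It comes from the circle and from exactly two functors, $\exp_3$ and a subfunctor of $P_3$. The remaining cones are $\mathbb C^2/\mathbb Z_3$ and $\mathbb R^{2n+1}/\pm$. We also disprove three isomorphisms stated by Zarichnyi, Romanskyi and Savchenko.

**Keywords:** asymptotic category, functor of finite degree, hypersymmetric power, symmetric power, bounded geometry

**UDC** 515.12

## 1 Introduction

Several functors of finite degree turn the circle into a familiar manifold. Bott [5] proved that $\exp_3S^1\cong S^3$. The space $P_2(S^1)$ of probability measures with at most two atoms and the superextension $\lambda_3(S^1)$ are also 3-spheres, and the $n$th projective power of $S^1$ is $\mathbb RP^n$. Zarichnyi, Romanskyi and Savchenko [21, Theorems 1–4] stated counterparts of these four facts in Dranishnikov's asymptotic category $\mathcal A$ [8].

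In this paper we find all isomorphisms of this kind. Let $F$ have degree $n\ge2$ and carry a metric that respects Lipschitz maps in the sense of Section 2. Let $X$ be a closed connected manifold of positive dimension. If $\widetilde F(\operatorname{Cone}X)$ is quasi-isometric to the cone over a spherical space form, then we are in one of the following cases, and each of them occurs (Theorem 5):
$$\widetilde{\exp}_3(\mathbb R^2)\cong\widetilde B_2(\mathbb R^2)\cong\mathbb R^4,\qquad \widetilde B_3(\mathbb R^2)\cong\widetilde B_4(\mathbb R^2)\cong\mathbb C^2/\mathbb Z_3,\qquad \widetilde{SP}{}^n(\mathbb R^3/\pm)\cong\mathbb R^{2n+1}/\pm .$$
The functors $B_2,B_3,B_4$ have degree 3 and are constructed in Section 3.4. Thus Theorem 1 of [21], the analogue of Bott's theorem, has no counterpart with Euclidean target in any other degree $n\ge2$ or in any other dimension. Theorems 2, 3 (for $n\ge2$) and 4 of [21] fail, because the spaces in them do not have bounded geometry.

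The earlier results we know concern particular families of functors. Wagner [20] and Trenčevski [17] studied when $X^n/G$ is a manifold, and Lange [10] determined which linear quotients are Lipschitz manifolds. Tuffley [18] found the homotopy type of $\exp_nS^1$. Romanskyi [13] compared individual constructions up to coarse and Lipschitz equivalence. Amir and Dym [1] showed that $P_n(\mathbb R^m)$ has no bi-Lipschitz embedding in a Euclidean space, so we claim no novelty for the obstruction in the case of $P_n$. Here the functor is not given in advance, and its values on finite sets may be arbitrary metrizable compacta.

## 2 Preliminaries

Every isomorphism in $\mathcal A$ is a quasi-isometry, and every bi-Lipschitz homeomorphism of proper spaces is an isomorphism in $\mathcal A$. Our negative results exclude quasi-isometries, and our positive results give bi-Lipschitz homeomorphisms. The signs $\lesssim$ and $\asymp$ denote estimates up to constant factors. Cohomology is rational Čech cohomology.

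A metric space has *bounded geometry* if there is $r>0$ such that, for each $R$, its $r$-separated subsets of diameter at most $R$ have bounded cardinality. Doubling spaces have this property, and it passes to coarsely embedded spaces.

For a compact metric space $X$, rescaled to diameter at most 2, the cone $\operatorname{Cone}X$ has the metric $\min\{t,s\}\,d(x,y)+|t-s|$. A *spherical space form* is $S^N/\Gamma$, where $\Gamma\subset O(N+1)$ is finite and acts freely. Its cone is bi-Lipschitz to $\mathbb R^{N+1}/\Gamma$. The cone over any closed Riemannian manifold is doubling.

All functors $F$ act on metrizable compacta and preserve the empty set, the point, embeddings and intersections. The *support* of $a\in F(X)$ is the least closed set $A$ with $a\in F(A)$. The *degree* $n$ is the largest size of a support, and we assume it is finite. Put $[j]=\{1,\dots,j\}\subset\mathbb R$ and
$$F_j=\{c\in F([j]):\operatorname{supp}c=[j]\}.$$
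We regard $x\in X^j$ as a map $[j]\to X$ and write $c(x)=Fx(c)$ for $c\in F([j])$. Thus $(\sigma c)(x)=c(x\circ\sigma)$ for $\sigma\in S_j$. We require $(x,c)\mapsto c(x)$ to be continuous, as it is for all seminormal functors [3]. For a metric space $Z$, the set $F(Z)$ is the union of the sets $F(A)$ over finite $A\subset Z$.

We call $F$ a *Lipschitz functor* if every $F(Z)$ carries a metric, inducing the given topology when $Z$ is compact, such that for some constant $C$:

- **(L1)** $d(Ff(a),Ff(b))\le C\lambda\,d(a,b)$ for every $\lambda$-Lipschitz map $f\colon\operatorname{supp}a\cup\operatorname{supp}b\to Z'$;
- **(L2)** $d(c(x),c(y))\le C\max_i d(x_i,y_i)$.

The metrics used in [21] on $SP^n$, $\exp_n$, $P_n$ and $\lambda_3$ satisfy both conditions with $C=1$.

Following [21], for a pointed space $Z$ we let $\widetilde F(Z)\subset F(Z)$ consist of the elements whose support lies on a sphere about the base point. The base point of a cone is its apex.

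**Lemma 1.** *For a Lipschitz functor $F$, the space $\widetilde F(\operatorname{Cone}X)$ is bi-Lipschitz to $\operatorname{Cone}F(X)$.*

*Proof.* Let $ta$ be the image of $a\in F(X)$ under $x\mapsto(x,t)$, and let $s\le t$. Then $d(sa,sb)\asymp s\,d(a,b)$ by (L1), and $d(ta,sa)\lesssim t-s$ by (L2). The distance to the apex sends $ta$ and $sb$ to the one-point elements $t,s\in F(\mathbb R)$, so (L1) gives $t-s\lesssim d(ta,sb)$. By the triangle inequality, $d(ta,sb)\asymp s\,d(a,b)+(t-s)$. ∎

**Lemma 2.** *If the cones over two compact metric spaces are quasi-isometric, then there is a bi-Lipschitz homeomorphism between them that preserves the apex.*

*Proof.* Let $h$ be a quasi-isometry. Take the pointwise limit of $z\mapsto h(iz)/i$ along a free ultrafilter on $\mathbb N$. The additive errors vanish in the limit. The limit exists and is onto because both cones are proper. ∎

## 3 Functors on cones

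### 3.1 Supports and bounded geometry

We say that $F$ has *continuous supports* if:

- **(S1)** $\operatorname{supp}Ff(a)=f(\operatorname{supp}a)$ for all $f$ and $a$;
- **(S2)** each $F_j$ is closed in $F([j])$.

In this case, for compact $K$, the map $\bigsqcup_jK^j\times F_j\to F(K)$ is a surjection of compacta. Its composition with $\operatorname{supp}$ is $(x,c)\mapsto\{x_1,\dots,x_j\}$. Hence $\operatorname{supp}\colon F(K)\to\exp_nK$ is continuous. This description also shows that $F$ is determined by the compacta $F_j$ and the maps between them induced by surjections.

**Lemma 3.** *Let $F$ be a Lipschitz functor of degree $n$ with continuous supports.*

(a) *The map $\operatorname{supp}\colon F(Z)\to\exp_nZ$ is Lipschitz.*

(b) *If $D\subset Z^n$ is a product of $n$ disjoint open sets, then $(x,c)\mapsto c(x)$ is a locally bi-Lipschitz homeomorphism of $D\times F_n$ onto an open subset of $F(Z)$.*

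*Proof.* (a) The set $\{a\in F([0,1]):1\in\operatorname{supp}a\}$ is compact, so it lies at some distance $\delta>0$ from the one-point element $0$. Suppose a point of $\operatorname{supp}a$ is at distance $r>0$ from $\operatorname{supp}b$. Applying (L1) to $\min\{1,\operatorname{dist}(\cdot,\operatorname{supp}b)/r\}$ gives $\delta\le C\,d(a,b)/r$.

(b) The map is a bijection onto the open set of elements whose support meets every factor of $D$. It is locally Lipschitz by (L1) and (L2). By (a), $x$ is a locally Lipschitz function of $c(x)$. Finally, locally in $x$,
$$d(c,c')\lesssim d(c(x),c'(x))\le d(c(x),c'(x'))+C\max_id(x_i,x_i').\qquad∎$$

**Theorem 1.** *Let $F$ be a Lipschitz functor of degree $n$ and $X$ a closed Riemannian manifold of positive dimension. If $\widetilde F(\operatorname{Cone}X)$ has bounded geometry, then $F$ has continuous supports. If $F([n])$ is finite, the converse holds.*

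*Proof.* Suppose (S1) or (S2) fails. We construct arbitrarily large finite subsets of $F(\mathbb R)$ in which the ratio of any two nonzero distances is bounded by a fixed constant. This suffices. Indeed, rescale the supports into $[0,1]$, embed $[0,1]$ in $X$ by a fixed bi-Lipschitz map, and place the result at height $t$ in the cone. By (L1) the ratios stay bounded, and the choice of $t$ gives any prescribed scale.

*Suppose (S1) fails.* Factor a surjection into steps that merge two points. After renumbering, we obtain $c\in F_j$ and the map $s\colon[j]\to[j-1]$ merging $j-1$ with $j$, such that $\operatorname{supp}Fs(c)$ misses some $l\in[j-1]$. For $q=1,2,\dots$ define
$$y^q_i=2i\ \ (i\in[j-1],\ i\ne l),\qquad y^q_l=2(j+q),\qquad x^q=(y^q_1,\dots,y^q_{j-1},\,y^q_{j-1}+1),$$
and put $a_q=c(x^q)$. The element $c(y^q\circ s)$ does not depend on $q$. By (L2), every $a_q$ is within $C$ of it.

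For $q\ne q'$ the elements $a_q,a_{q'}$ have different supports, which together consist of at most $2n$ integers. Numbering these integers in increasing order is a 1-Lipschitz injection into $[2n]$. It sends $a_q,a_{q'}$ to distinct members of the fixed finite set $\{c(x):x\in[2n]^j\}$. By (L1), $d(a_q,a_{q'})\gtrsim1$.

*Suppose (S1) holds and (S2) fails.* Take $c_i\in F_j$ converging to an element whose support misses some $l$. Send $l$ to 1 and the other points to 0. We obtain elements $b_i$ with support $\{0,1\}$ that converge to the one-point element $0$. Put $R_i=1/d(b_i,0)$, and pass to a subsequence with $R_{i+1}\ge2R_i$. Let $a_i$ be the image of $b_i$ under $x\mapsto R_ix$. Then $1/C\le d(a_i,0)\le C$. For $i<i'$, the 1-Lipschitz function $\max\{0,R_i-|x-R_i|\}$ fixes $a_i$ and sends $a_{i'}$ to $0$. Hence $d(a_i,a_{i'})\ge C^{-2}$.

For the converse, consider a ball of radius $r$ in $F(\operatorname{Cone}X)$. By Lemma 3(a), the supports of its elements lie in $n$ balls of radius $\lesssim r$. These balls have an $r/2C$-net of bounded size. By (L2), each element is within $r/2$ of some $c(y)$ with $c\in F([n])$ and all $y_i$ in the net. So $F(\operatorname{Cone}X)$ is doubling. ∎

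Theorem 1 and Lemmas 1–3 give the starting point of the classification.

**Corollary 1.** *Let $F$ and $X$ be as in Theorem 1. Suppose $\widetilde F(\operatorname{Cone}X)$ is quasi-isometric to $\operatorname{Cone}M$, where $M$ is a closed Riemannian $N$-manifold. Then $F$ has continuous supports, $F(X)\times\mathbb R$ is a Lipschitz manifold homeomorphic to $M\times\mathbb R$, and $N\ge n\dim X$.*

### 3.2 Probability measures, superextensions and projective powers

The projective power $\widetilde{Pr}{}^n(Z)$ of [21] is the quotient of $\widetilde{SP}{}^n(Z)$ in which multiplicities are reduced modulo 2. It carries the quotient metric.

**Proposition 1.** *For $m,n\ge2$, none of the spaces $\widetilde P_n(\mathbb R^m)$, $\widetilde\lambda_3(\mathbb R^m)$ and $\widetilde{Pr}{}^n(\mathbb R^2/\pm)$ has bounded geometry. In particular, none embeds coarsely in any $\mathbb R^N$ or $\mathbb R^N/\pm$.*

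*Proof.* The functor $P_n$ violates (S2), since a weight can tend to zero. The functor $\lambda_3$ violates (S1), since the linked system $[x,x,z]$ has support $\{x\}$. So Theorem 1 applies to both.

For the projective power, fix $r$ and $p$. On a large circle about the apex choose points $x_0,x_q,x_q'$ $(1\le q\le p)$ at mutual distances at least $r$, with $d(x_q,x'_q)=r$. The element $a_q=(n-2)x_0+x_q+x_q'$ is within $r$ of $(n-2)x_0+2x_q$, which is equivalent to $nx_0$.

Let $g_q(a)$ be the measure of the set of $t\in[0,r]$ for which the open ball $B(x_q,t)$ contains an odd number of points of $a$, counted with multiplicity. This function is $n$-Lipschitz on $\widetilde{SP}{}^n$ and constant on equivalence classes, so it is $n$-Lipschitz on the quotient. We have $g_q(a_q)=r$ and $g_q(a_{q'})=0$ for $q'\ne q$. Thus the $p$ elements $a_q$ have mutual distances between $r/n$ and $2r$. ∎

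### 3.3 Symmetric powers

We use the following general position fact. Let $\Sigma$ be a closed subset of a connected Lipschitz manifold.

- If $\Sigma$ has Hausdorff codimension at least 2, its complement is connected.
- If the codimension is at least 3 and the manifold is simply connected, the complement is simply connected.

For balls see [11]. The global statement follows because every covering of the complement then extends over $\Sigma$. This use of Hausdorff dimension goes back to Siebenmann and Sullivan [15].

**Theorem 2.** *Let $F$ be a Lipschitz functor of degree $n\ge2$ and $X$ a closed Riemannian manifold of dimension $k\ge2$. Suppose $\widetilde F(\operatorname{Cone}X)$ is quasi-isometric to the cone over a closed Riemannian $N$-manifold. If $k\ge3$, then $F$ is isomorphic to the $n$th power functor. If $k=2$, then $F$ is isomorphic to a product $SP^{n_1}\times\dots\times SP^{n_r}$.*

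*Proof.* We use Corollary 1. A chart identifies $U=F(\mathbb R^k)$ with an open subset of $F(X)$ by a locally bi-Lipschitz map. So $U\times\mathbb R$ is a Lipschitz $(N+1)$-manifold. Dilations show that it is contractible.

The map $\varphi\colon(\mathbb R^k)^n\times F_n\to U$, $\varphi(x,c)=c(x)$, is proper and locally Lipschitz. Let $\Omega$ be the connected set of injective tuples, and let $U^\circ$ be the set of elements with $n$-point support. Then $\varphi^{-1}(U^\circ)=\Omega\times F_n$. By Lemma 3(b), $\Omega\times F_n\to U^\circ$ is a principal $S_n$-covering. The same lemma, together with translations in the first factor, shows that $P=(\mathbb R^k)^n\times F_n\times\mathbb R$ is a Lipschitz $(N+1)$-manifold. In particular, the components of $F_n$ are open.

Fix a component $\Phi$, its stabilizer $G\subset S_n$, a point $c\in\Phi$, and a product $D$ of $n$ disjoint open balls.

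*Step 1: $\varphi$ maps $(\mathbb R^k)^n\times\Phi$ onto $U$.* The manifold $(\mathbb R^k)^n\times\Phi\times\mathbb R$ is orientable, being homeomorphic to the open subset $\varphi(D\times\Phi)\times\mathbb R$ of $U\times\mathbb R$. On the connected set $\Omega\times\Phi\times\mathbb R$, the local homeomorphism $\varphi\times\mathrm{id}$ has constant local degree. So this proper map has nonzero degree and is onto.

*Step 2: small subsets.* Let $\Sigma\subset(\mathbb R^k)^n$ be a linear subspace of codimension $q$, and let $A\subset\Sigma\times F_n\times\mathbb R$ be compact. The product $A\times[0,1]^q$ embeds bi-Lipschitzly in $P$, so its $\varepsilon$-separated subsets have $O(\varepsilon^{-N-1})$ points. Those of $A$ therefore have $O(\varepsilon^{q-N-1})$ points. Hence the closed set $\varphi(\Sigma\times F_n)\times\mathbb R$ has Hausdorff codimension at least $q$.

By Step 1, $(U\setminus U^\circ)\times\mathbb R$ has codimension at least $k$. If $k\ge3$, then $U^\circ$ is simply connected, the covering is trivial, and $G=1$. So in all cases $G$ preserves the orientation of $(\mathbb R^k)^n$.

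*Step 3: $\Phi$ is a point.* Pull the generator of $H_c^{nk}(D)$ back to $D\times\Phi$, and extend it by zero to a class $u\in H^{nk}_c(U)$. Consider the proper map $x\mapsto c(x)$. The preimage of $\varphi(D\times\Phi)$ under it consists of the $|G|$ copies of $D$ obtained by permuting coordinates by $G$. So the pull-back of $u$ is $|G|$ times the generator of $H_c^{nk}(\mathbb R^{nk})$, and $u\ne0$.

Thus $H_c^{nk+1}(U\times\mathbb R)\ne0$. Since $U\times\mathbb R$ is contractible, Poincaré duality gives $N=nk$. By invariance of domain, $(\mathbb R^k)^n\times\{c\}\times\mathbb R$ is open in $P$. Hence $\Phi=\{c\}$.

*Step 4: $F(K)=K^n/G$.* The map $\psi\colon(\mathbb R^k)^n/G\to U$, $[x]\mapsto c(x)$, is proper and onto. It has finite fibres and is a homeomorphism over $U^\circ$.

Suppose the fibre over some $a$ has several points, and separate them by disjoint open sets. For a small connected neighbourhood $O$ of $(a,0)$ in $U\times\mathbb R$, the preimage of $O$ lies in the union of these sets times $\mathbb R$. The preimage of $O\cap(U^\circ\times\mathbb R)$ meets each of them, because $\Omega$ is dense. But this preimage is connected by Step 2, a contradiction.

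So $\psi$ is bijective. Since every finite set embeds in $\mathbb R^k$, the natural map $K^n/G\to F(K)$ is bijective for every compactum $K$. It is therefore a homeomorphism. This settles the case $k\ge3$.

*Step 5: $k=2$.* Let $\Omega'$ consist of the tuples with at least $n-1$ distinct entries. Its complement has codimension at least 4, so $\Omega'/G$ is simply connected by Step 2. Let $G_0$ be the normal subgroup generated by the transpositions in $G$. It contains the stabilizers in $G$ of all points of $\Omega'$. Hence $G/G_0$ acts freely on the connected space $\Omega'/G_0$, and $G=G_0$. A group generated by transpositions is a product of symmetric groups. ∎

**Proposition 2.** *The space $\widetilde{SP}{}^n(\mathbb R^3/\pm)$ is bi-Lipschitz to $\mathbb R^{2n+1}/\pm$.*

*Proof.* The classical homeomorphism $SP^n(\mathbb RP^2)\cong\mathbb RP^{2n}$ [9, 2] is given by multiplication of binary forms, so it is semialgebraic. Replace each projective space by the boundary of a cross-polytope modulo $\pm$. Radial projection is semialgebraic and bi-Lipschitz. Both sides now become compact polyhedra, with metrics bi-Lipschitz to piecewise flat ones. Semialgebraically homeomorphic compact polyhedra are PL homeomorphic [14], hence bi-Lipschitz homeomorphic. Apply Lemma 1. ∎

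### 3.4 The third hypersymmetric power and its relatives

Consider the following signed measures on $\exp_3Z$, where $\delta_{xy}$ is the Dirac measure at $\{x,y\}$, and similarly for $\delta_x$ and $\delta_{xyz}$:
$$\mu_s(x,y,z)=s(\delta_x+\delta_y+\delta_z)+(1-3s)(\delta_{xy}+\delta_{yz}+\delta_{xz})+(6s-2)\delta_{xyz},$$
$$\nu_t(x,y)=t\delta_x+(1-t)\delta_y .$$
Both have mass 1, and $\mu_s(x,y,y)=\nu_s(x,y)$. Let $B_i(Z)$ consist of all $\mu_s(x,y,z)$ and $\nu_t(x,y)$ with $x,y,z\in Z$ and parameters as follows.

| Functor | $s$ | $t$ |
|---|---|---|
| $B_1$ | $1/2$ | $1/2$ |
| $B_2$ | $1/3$ | $[1/3,2/3]$ |
| $B_3$ | $1/3,\ 2/3$ | $1/3$ |
| $B_4$ | $1/3,\ 3/4$ | $[1/4,1/3]$ |

We give $B_i(Z)$ the Kantorovich–Rubinstein metric $\sup\int g\,d(\mu-\mu')$, the supremum being over 1-Lipschitz functions $g$ on $\exp_3Z$. Condition (L1) holds because real Lipschitz functions extend. Condition (L2) holds because the total variations are bounded. All four functors have continuous supports. Moreover, $B_1\cong\exp_3$ and $B_2\subset P_3$.

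For a functor of degree $n$ with continuous supports, let $s_i\colon[n]\to[n-1]$ be the monotone surjection merging $i$ with $i+1$, and put $\partial_i=Fs_i\colon F_n\to F_{n-1}$. Call $a\in F_n$ *symmetric* if $S_n$ fixes it. For $n=3$ and symmetric $a$ we have $\partial_1a=\sigma\partial_2a$, where $\sigma$ generates $S_2$.

Call such a functor of degree 3 *elementary* if all elements of $F_3$ are symmetric and it has one of the following types. Here $J$ is an arc or a point; in the latter case its two ends coincide.

- **(α)** $F_3=\{a\}$, $F_2=J$, and the ends of $J$ are $\partial_2a,\partial_1a$.
- **(β)** $F_3=\{a,c\}$ with $c\neq a$, $F_2=J\sqcup\sigma J$, and the ends of $J$ are $\partial_2a,\partial_1c$.
- **(γ)** As in (β), but the ends of $J$ are $\partial_2a,\partial_2c$.

An involution of an arc that exchanges its ends is conjugate to a reflection. So an elementary functor is determined by its type and by whether $J$ is a point. Those of type (α) are $B_1,B_2$, and those of type (β) are $B_3,B_4$.

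**Lemma 4.** *For an elementary functor of type (α), (β) or (γ), the space $F(S^1)$ is homeomorphic to $S^3$, the lens space $L(3,1)$, or $S^2\times S^1$, respectively.*

*Proof.* Multiplication makes $V=SP^3(S^1)$ a trivial disc bundle over $S^1$ [12]. Its boundary is parametrized by $(x,y)\mapsto[x,y,y]$. The meridian $xy^2=1$ has class $(2,-1)$.

First let $J$ be a point. Type (α) gives $\exp_3S^1\cong S^3$ [5]. Types (β) and (γ) give two copies of $V$, glued by $(x,y)\mapsto(y,x)$ and by the identity, respectively. The two meridians have intersection number $\pm3$ in the first case and coincide in the second.

Now let $J$ be an arc. The elements $b(x,y)$, with $b\in J$, form a collar attached to $\partial V$ and pinched along $x=y$. In type (α) we let $b$ run over half of $J$. This collar is homeomorphic to $\{(x,y,t):0\le t\le|x-y|\}$. Stretching an interior collar of $V$ absorbs it without changing the boundary coordinates. So the glued space is the same. ∎

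**Theorem 3.** *The spaces $\widetilde B_1(\mathbb R^2)$, $\widetilde{\exp}_3(\mathbb R^2)$ and $\widetilde B_2(\mathbb R^2)$ are bi-Lipschitz to $\mathbb R^4$. The spaces $\widetilde B_3(\mathbb R^2)$ and $\widetilde B_4(\mathbb R^2)$ are bi-Lipschitz to $\mathbb C^2/\mathbb Z_3$, where $\mathbb Z_3$ acts by scalars.*

*Proof.* Let $F$ be one of these functors. We first show that $F(\mathbb R)$ is bi-Lipschitz to $\mathbb R^3$; for $\exp_3$ this is due to Borovikova and Ibragimov [4].

Let $\Lambda\subset F(\mathbb R)$ consist of the elements whose support has minimum 0 and maximum 1. It is a circle made of $F_2$ and the arcs $\{c(0,v,1):0\le v\le1\}$, $c\in F_3$. Let $\rho$ be the length metric on $\Lambda$ for which $v$ and $t$ are arc length parameters. Then $d\lesssim\rho$ on $\Lambda$, and $d\asymp\rho$ on $F_2$.

To prove $\rho\lesssim d$, put $|a|=\rho(a,F_2)$ and take $a,b\in\Lambda$ with $|a|\ge|b|$. Passing to nearest points of $F_2$ gives
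$$\rho(a,b)\lesssim|a|+d(a,b).\tag{1}$$
So we may assume $a=c(0,v,1)$ with $|a|=\min\{v,1-v\}>0$. By Lemma 3(a), $h=\operatorname{dist}(v,\operatorname{supp}b)\lesssim d(a,b)$. If $h\ge|a|$, then (1) suffices.

Otherwise $b=c'(0,v',1)$ with $|v-v'|=h$. If $c'=c$, then $\rho(a,b)\le h$. If $c'\ne c$, apply (L1) to the map $(0,v,1)\mapsto(0,\frac12,1)$. This gives
$$|a|\lesssim d\big(c(0,v,1),c'(0,v,1)\big)\le d(a,b)+Ch,$$
and (1) again suffices. So $\Lambda$ is bi-Lipschitz to a round circle.

Send $(u,(a,r))\in\mathbb R\times\operatorname{Cone}\Lambda$ to the image of $a$ under $x\mapsto u+rx$. This is a bijection onto $F(\mathbb R)$. The parameters $u$ and $r$ are Lipschitz functions on $F(\mathbb R)$ by Lemma 3(a), so the argument of Lemma 1 shows that the bijection is bi-Lipschitz. Hence $F(\mathbb R)$ is bi-Lipschitz to $\mathbb R^3$.

Every support in $S^1$ lies inside a proper closed arc, so $F(S^1)$ is a Lipschitz 3-manifold. Homeomorphic closed Lipschitz manifolds of dimension other than 4 are bi-Lipschitz homeomorphic [16, 19]. Lemmas 4 and 1 finish the proof. ∎

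### 3.5 The converse of Bott's theorem

Tuffley [18] observed that $\exp_nS^1$ is singular for $n\ge4$, because $n-1$ half-spaces meet along the sets of size $n-1$. For a general functor the half-spaces can meet in pairs in every degree. The obstruction below is instead global.

**Theorem 4.** *Let $F$ be a Lipschitz functor of degree $n\ge2$. Let $M$ be a closed connected Riemannian $N$-manifold with $H^i(M)=0$ for $0<i<N$. If $\widetilde F(\mathbb R^2)$ is quasi-isometric to $\operatorname{Cone}M$, then $F$ is isomorphic to one of $B_1,\dots,B_4$.*

*Proof.* Put $Y=F(S^1)$ and $E=\exp_nS^1$. By Corollary 1, $F$ has continuous supports, $Y\times\mathbb R\cong M\times\mathbb R$, and $N\ge n$.

*Step 1: the support map is nonzero on $H^n$.* Rotations act on $Y$ and $E$ with finite stabilizers, and $\operatorname{supp}\colon Y\to E$ is equivariant. Such actions have natural exact Gysin sequences [6, Ch. III]:
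$$H^{i+1}(Y)\longrightarrow H^i(Y/S^1)\xrightarrow{\ \cup\, e_Y\ }H^{i+2}(Y/S^1).$$
The Euler class $e_Y$ is the pull-back of $e_E$. Let $q\ge0$ be maximal with $e_Y^q\ne0$. Since $\dim E/S^1=n-1$, we have $2q\le n-1$. Exactness gives $H^{2q+1}(Y)\neq0$. Hence $N=n=2q+1$, and $M$ is orientable.

Also $e_E^{q+1}=0$, so $e_E^q$ is the image of some $\omega\in H^n(E)$. By naturality, $\operatorname{supp}^*\omega\ne0$. Since $N=n$, Lemma 3(b) and invariance of domain show that $F_n$ is finite.

*Step 2: a signed count.* Orient $Y\times\mathbb R$. For $c\in F_n$ and injective $x\in(S^1)^n$, let $\varepsilon(x,c)=\pm1$ be the local degree of $(x,t)\mapsto(c(x),t)$. It takes a constant value $\varepsilon(c)$ on the connected set of cyclically ordered tuples.

Let $D\subset E$ be the cell given by $n$ disjoint open arcs. The $n$-point sets form a connected $n$-manifold whose complement in $E$ has dimension $n-1$. So $H^n_c(D)\to H^n(E)$ is onto. The preimage of $D$ in $Y$ is $D\times F_n$. Therefore Step 1 gives
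$$\sum_{c\in F_n}\varepsilon(c)\ne0.\tag{2}$$

*Step 3: only symmetric elements contribute.* Let $\tau=(i\,j)$, and let $x$ cross the wall $x_i=x_j$ at a point where no other entries coincide.

If $\tau c=c$, then $c(x\circ\tau)=c(x)$, so $\varepsilon(x,c)$ changes sign.

If $\tau c\ne c$, then $x\mapsto c(x)$ is injective near the crossing point. Indeed, the support determines $x$ up to $\tau$, and $c(x\circ\tau)=(\tau c)(x)\ne c(x)$ off the wall. By invariance of domain, $\varepsilon(x,c)$ does not change. Consequently, near the wall,
$$\varepsilon(x,\tau c)=-\varepsilon(x\circ\tau,c)=-\varepsilon(x,c).$$
For $\tau_i=(i\ \,i{+}1)$ this gives
$$\varepsilon(\tau_ic)=-\varepsilon(c)\quad\text{whenever }\tau_ic\ne c.\tag{3}$$

The transpositions fixing $c$ generate a group whose orbits on $[n]$ we call the *blocks* of $c$. Thus $(i\,j)$ fixes $c$ exactly when $i$ and $j$ share a block. Move $x_i$ once around the circle. The sign changes once for each other member of the block of $i$, and it returns to its initial value. Hence *every block has odd size*.

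Consider the commuting transpositions $\tau_1,\tau_3,\dots,\tau_{n-2}$. If they do not all fix $c$, pair $c$ with its image under the first one that moves it. By (3), these pairs cancel in (2). If they all fix $c$, a block not containing $n$ would have even size, so $c$ is symmetric. Thus
$$\sum_{a\text{ symmetric}}\varepsilon(a)\ne0.\tag{4}$$

*Step 4: pairing the half-spaces.* Choose $n-1$ disjoint open arcs in cyclic order, each identified with $\mathbb R$ preserving orientation. Let $O\subset Y$ be the open set of elements whose support lies in these arcs and meets each of them. Form a space $W$ from $F_{n-1}$ by attaching a ray $[0,\infty)$ at $\partial_ic$ for each $(i,c)\in[n-1]\times F_n$.

Define $\mathbb R^{n-1}\times W\to O$ by $(y,b)\mapsto b(y)$ for $b\in F_{n-1}$, and on the ray $(i,c)$ by
$$(y,t)\mapsto c(y_1,\dots,y_i,\,y_i+t,\,y_{i+1},\dots,y_{n-1}).\tag{5}$$
This is a continuous bijection. It is proper, since $y$ and $t$ are continuous functions of the support. So it is a homeomorphism, and $W\times\mathbb R^n$ is an $(n+1)$-manifold.

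Cartesian factors of manifolds are generalized manifolds, and generalized 1-manifolds are manifolds [7, §V.16]. Hence $W$ is a 1-manifold without boundary. Each of its noncompact components is a line, made of two rays and of a point or arc in $F_{n-1}$ between them. We call these two rays *partners*.

Let $a$ be symmetric, and let $(i,c)$ be the partner of $(n-1,a)$. Then
$$\tau_ic=c.\tag{6}$$
Otherwise $(i,c)$ and $(i,\tau_ic)$ would be distinct rays with a common origin, hence partners. This would give $\tau_ic=a$, and so $c=\tau_ia=a=\tau_ic$, a contradiction.

*Step 5: $n=3$.* Suppose $n\ge5$. Each $\pi\in S_{n-1}$ acts on $F_{n-1}$, and this action extends to a homeomorphism of $W$. It sends the ray $(i,c)$ to $(\pi i,\hat\pi c)$, where $\hat\pi\in S_n$ is determined by $s_{\pi i}\hat\pi=\pi s_i$ and $\hat\pi(i)<\hat\pi(i+1)$.

The subgroup $S_{n-2}$ fixes the ray $(n-1,a)$, so it fixes its partner $(i,c)$. Since $n-2\ge2$, this forces $i=n-1$, and then $S_{n-2}$ fixes $c$. By (6), $n-1$ and $n$ share a block of $c$. As no block has size 2, the element $c$ is symmetric, and $c\ne a$.

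The parameters $t$ on the two rays give opposite orientations to their common line. Formula (5) uses the same tuple on both rays. Hence $\varepsilon(c)=-\varepsilon(a)$. So the symmetric elements cancel in pairs, contradicting (4).

*Step 6: the functor is elementary.* By (4), there is a symmetric $a\in F_3$. Let $(i,c)$ be the partner of $(2,a)$. By (6) and the parity of blocks, $c$ is symmetric. The component $J$ of $F_2$ between these rays is a point or an arc, with ends $\partial_2a$ and $\partial_ic$.

If $c=a$, then $i=1$ and $\sigma J=J$. If $c\ne a$, then $\sigma J\ne J$, since otherwise a third ray $(1,a)$ would start in $J$. So $\{a,c\}$ and $J\cup\sigma J$ generate an elementary subfunctor $F'$.

By Lemma 4, $F'(S^1)$ is a closed 3-manifold. Thus $F'(S^1)\times\mathbb R$ is closed and open in the connected 4-manifold $Y\times\mathbb R$. Hence $F'(S^1)=Y$ and $F'=F$. Type (γ) is excluded because $H^1(M)=0$. ∎

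**Theorem 5.** *Let $F$ be a Lipschitz functor of degree $n\ge2$, $X$ a closed connected Riemannian manifold of positive dimension, and $M$ a spherical space form. If $\widetilde F(\operatorname{Cone}X)$ is quasi-isometric to $\operatorname{Cone}M$, then one of the following holds:*

1. *$X\cong S^1$, $M=S^3$, and $F\cong\exp_3$ or $F\cong B_2$;*
2. *$X\cong S^1$, $M=L(3,1)$, and $F\cong B_3$ or $F\cong B_4$;*
3. *$X\cong\mathbb RP^2$, $M=\mathbb RP^{2n}$, and $F\cong SP^n$.*

*In each case, with the metrics specified above, the two spaces are bi-Lipschitz homeomorphic, and hence isomorphic in $\mathcal A$.*

*Proof.* By Corollary 1, $F(X)$ is homotopy equivalent to $M$. If $\dim X=1$, apply Theorem 4 and Lemma 4.

Let $\dim X\ge2$. Then $F(X)$ has finite fundamental group, and its universal cover is a homotopy sphere. By the Künneth formula, $F(X)$ is not a product of two closed manifolds of positive dimension. So Theorem 2 gives $\dim X=2$ and $F\cong SP^n$. The group $\pi_1(SP^nX)=H_1(X;\mathbb Z)$ is finite, so $X$ is $S^2$ or $\mathbb RP^2$. The first is excluded because $SP^nS^2=\mathbb CP^n$.

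The last assertion is Theorem 3 together with Proposition 2. ∎

## References

1. T. Amir, N. Dym, Fourier sliced-Wasserstein embedding for multisets and measures, ICLR 2025, arXiv:2405.16519.
2. V. I. Arnold, Topological content of the Maxwell theorem on multipole representation of spherical functions, *Topol. Methods Nonlinear Anal.* 7 (1996).
3. V. N. Basmanov, Covariant functors, retracts, and dimension, *Dokl. Akad. Nauk SSSR* 271 (1983).
4. M. Borovikova, Z. Ibragimov, The third symmetric product of $\mathbb R$, *Comput. Methods Funct. Theory* 9 (2009).
5. R. Bott, On the third symmetric potency of $S_1$, *Fund. Math.* 39 (1952).
6. G. E. Bredon, *Introduction to Compact Transformation Groups*, Academic Press, 1972.
7. G. E. Bredon, *Sheaf Theory*, 2nd ed., Springer, 1997.
8. A. N. Dranishnikov, Asymptotic topology, *Russian Math. Surveys* 55 (2000).
9. J. L. Dupont, G. Lusztig, On manifolds satisfying $w_1^2=0$, *Topology* 10 (1971).
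10. C. Lange, When is the underlying space of an orbifold a manifold?, arXiv:1307.4875.
11. O. Martio, S. Rickman, J. Väisälä, Topological and metric properties of quasiregular mappings, *Ann. Acad. Sci. Fenn. Ser. A I* 488 (1971).
12. H. R. Morton, Symmetric products of the circle, *Proc. Cambridge Philos. Soc.* 63 (1967).
13. M. M. Romanskyi, *Functors and Asymptotic Properties of Metric Spaces*, thesis, Ivan Franko National University of Lviv, 2021 (in Ukrainian).
14. M. Shiota, M. Yokoi, Triangulations of subanalytic sets and locally subanalytic manifolds, *Trans. Amer. Math. Soc.* 286 (1984).
15. L. Siebenmann, D. Sullivan, On complexes that are Lipschitz manifolds, in *Geometric Topology*, Academic Press, 1979.
16. D. Sullivan, Hyperbolic geometry and homeomorphisms, in *Geometric Topology*, Academic Press, 1979.
17. K. Trenčevski, On the permutation products of manifolds, *Beiträge Algebra Geom.* 42 (2001).
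18. C. Tuffley, Finite subset spaces of $S^1$, *Algebr. Geom. Topol.* 2 (2002), 1119–1145.
19. P. Tukia, J. Väisälä, Lipschitz approximation and quasiconformal extension, *Ann. Acad. Sci. Fenn. Ser. A I Math.* 6 (1981).
20. C. H. Wagner, Symmetric, cyclic, and permutation products of manifolds, *Dissertationes Math.* 182 (1980).
21. M. M. Zarichnyi, M. M. Romanskyi, O. G. Savchenko, Functors of finite degree in the asymptotic category, *Proc. Intern. Geom. Center* 8(1) (2015), 84–92 (in Ukrainian).
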